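# Sharp Exponents for Sure Screening by the Relaxed Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage relaxed greedy algorithm of Huang and Tsay fits linear models to feature-distributed data. Its first stage stops once the relative gain in training error falls below a threshold of order $s_n^{-2}$, where $s_n^{-1/2}$ is the size of the weakest signal. They prove that it then has found every relevant predictor and has used $O_p(s_n^2)$ iterations. We determine the best exponent in both statements. The exponent of the threshold cannot be lowered. The number of iterations is in fact $O_p(s_n)$, and no stopping rule can guarantee screening within $s_n^{1-\varepsilon}$ iterations. We also construct a Gaussian design, with smallest eigenvalue bounded away from zero and a bounded number of relevant predictors, on which the squared error after $k$ iterations has exact order $1/k$. On this design the first stage selects order $s_n$ irrelevant predictors, and the final squared error is at least of order $s_n/n$.

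**Keywords:** Frank–Wolfe algorithm, Early stopping, Variable screening, Lower bounds, Feature-distributed data

## 1 Introduction

When the columns of a design matrix are kept on different machines, each iteration of a fitting algorithm requires a round of messages. The relaxed greedy algorithm (RGA), also called the Frank–Wolfe algorithm, suits this setting because one iteration transmits only a rank-one update. Its weakness is its rate of convergence, which in general is $1/k$ after $k$ iterations.

Huang and Tsay (2023) avoid this weakness by using RGA only to screen predictors. Their two-stage algorithm (TSRGA) halts RGA by a just-in-time criterion and then refits on the predictors selected so far. Suppose every nonzero signal has size at least $s_n^{-1/2}$. They show that a threshold of order $s_n^{-2}$ retains all relevant predictors and is reached within $O_p(s_n^2)$ iterations. The resulting bounds on communication and estimation error scale with $s_n^2$ for a scalar response and with $s_n^4$ in general.

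There is reason to hope for much more. Their assumptions allow only $O(s_n^{1/2})$ relevant predictors. Under an orthogonal design, a relevant predictor that has been missed offers a gain of order at least $s_n^{-1}$, far above the threshold. The assumptions also bound the sparse eigenvalues from below and place the true coefficients deep inside the constraint set. In fixed dimension, such conditions make RGA converge linearly.

This paper shows how much of that hope is justified. Our first result halves the exponents in the bounds above: the criterion is triggered within $O_p(s_n)$ iterations. This follows quickly from the classical rate. The main contribution is a pair of constructions showing that the improvement ends there.

The first construction hides a relevant predictor from RGA for $s_n^{1-\varepsilon}$ iterations, although only $s_n^{\varepsilon}$ predictors are relevant and least squares is exact. Hence the exponent 2 in the threshold is optimal, and no other stopping rule has a better exponent than the just-in-time criterion. The second is a single correlation matrix on which RGA gains nothing in rate from sparsity or strong convexity. It gives the exact order of the stopping time under Gaussian design and noise.

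We use the following notation. For vectors, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the $\ell_1$ and maximum norms, and $\|\mathbf e\|_{\mathbf A}^2=\mathbf e^\top\mathbf A\mathbf e$. The $j$-th coordinate vector is $\mathbf 1_j$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The size of a set $J$ is $\sharp(J)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2 Model and two-stage relaxed greedy algorithm

This section recalls the model and the algorithm, and then compares our results with earlier ones.

### 2.1 Model and first-stage relaxed greedy algorithm

The data satisfy
$$
\mathbf Y=\sum_{j=1}^{p_n}\mathbf X_j\mathbf B_j^*+\mathbf E,\qquad \mathbf Y\in\mathbb R^{n\times d_n},\quad \mathbf X_j\in\mathbb R^{n\times q_{n,j}}.
$$
Fix a radius $L_0$ and put $\hat{\mathbf G}^{(0)}=\mathbf 0$. At iteration $k$, RGA finds a pair $(j,\mathbf B)$ maximizing $\langle\mathbf Y-\hat{\mathbf G}^{(k-1)},\mathbf X_j\mathbf B\rangle$ subject to $\|\mathbf B\|_*\le d_n^{1/2}L_0$. It then sets
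$$
\hat{\mathbf G}^{(k)}=(1-\gamma_k)\hat{\mathbf G}^{(k-1)}+\gamma_k\mathbf X_j\mathbf B,
$$
where $\gamma_k\in[0,1]$ minimizes $\hat\sigma_k^2=(nd_n)^{-1}\|\mathbf Y-\hat{\mathbf G}^{(k)}\|_F^2$. Each iteration costs order $n+d_n$ transmitted numbers per node.

Our examples use the *scalar model* $\mathbf Y=\mathbf X\boldsymbol\beta^*+\mathbf E$, in which $d_n=q_{n,j}=1$. There RGA picks the entry $j$ of $\mathbf X^\top(\mathbf Y-\mathbf X\hat{\boldsymbol\beta}^{(k-1)})$ that is largest in absolute value. If this entry has sign $\varsigma$, then
$$
\hat{\boldsymbol\beta}^{(k)}=(1-\gamma_k)\hat{\boldsymbol\beta}^{(k-1)}+\gamma_kL_0\varsigma\mathbf 1_j. \tag{1}
$$

### 2.2 The just-in-time stopping criterion and the second stage

Given a threshold $t_n$ and a cap $K_n$, let $\hat k$ be the first $k\le K_n$ with
$$
\hat\sigma_k^2\ge(1-t_n)\hat\sigma_{k-1}^2, \tag{2}
$$
or $K_n$ if there is none. Let $\hat J$ be the set of predictors selected up to time $\hat k$, and let $\hat r$ be the sum of the ranks of their coefficient estimates. The second stage restarts a modified RGA on $\hat J$. In the scalar model it is RGA with the atoms $\pm L_0\mathbf X_j/(n^{-1}\|\mathbf X_j\|^2)$, $j\in\hat J$.

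### 2.3 Related results

The $O(1/k)$ rate goes back to Frank and Wolfe (1956). The standard examples attaining it have a minimizer on the boundary (Canon and Cullum, 1968) or a dense minimizer (Jaggi, 2013). Garber (2020) gives an example with a sparse minimizer. That minimizer is a vertex, and the example relies on unfavorable tie-breaking. For an interior minimizer, Guélat and Marcotte (1986) prove linear convergence at a rate that on the $\ell_1$ ball depends on the dimension. Cherfaoui et al. (2018) obtain exponential convergence for sparse targets under a coherence condition. In Theorem 3 below, the target is sparse and interior, and ties may be broken arbitrarily. Thus an eigenvalue bound cannot replace the coherence condition.

The closest constructions are for matching pursuit (Livshitz and Temlyakov, 2003; Klusowski and Siegel, 2023). From them we borrow the idea, used for Theorem 2, of defining each new dictionary element from the current residual. Those works do not control eigenvalues or address screening. For matching pursuit under sparse eigenvalue conditions, Luo et al. (2016) prove polynomial upper bounds and analyze a ratio rule similar to (2). Our lower bounds concern RGA itself. For a lower bound on communication in feature-distributed optimization, see Bellet et al. (2015).

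## 3 Iteration complexity of the first stage

In this section we state the upper bound and the two constructions. Proofs are in Appendix A.

### 3.1 Assumptions

We work under the conditions of Theorem 1 of Huang and Tsay (2023). The constants $\mu$, $L$ and $M_o$ do not depend on $n$, and inequalities between random quantities are required with probability tending to one.

**(C1)** For every $j$, the eigenvalues of $n^{-1}\mathbf X_j^\top\mathbf X_j$ lie in $[\mu^{-1},\mu]$.

**(C2)** $K_n\to\infty$, and $\xi_E=\max_j\|\mathbf X_j^\top\mathbf E\|_{op}$ satisfies $K_n\xi_E=O_p(nd_n^{1/2})$. We include here their condition $M_o^{-1}\le(nd_n)^{-1}\|\mathbf E\|_F^2\le M_o$.

**(C3)** Every set of at most $2K_n$ predictors has a sample Gram matrix with smallest eigenvalue above $\mu^{-1}$.

**(C4)** $\sum_j\|\mathbf B_j^*\|_*\le d_n^{1/2}L$. All nonzero singular values of the matrices $d_n^{-1/2}\mathbf B_j^*$ are at least $s_n^{-1/2}$, where $s_n$ is nondecreasing and $s_n^2=o(K_n)$.

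The radius satisfies $L_0\ge4\mu^2L$. Let $t_n=\tau s_n^{-2}$ for a small constant $\tau$. Their Theorem 1 states that, with probability tending to one, each estimated coefficient matrix at time $\hat k$ has at least the true rank. In the scalar model, this *sure-screening* property implies that $\hat J$ contains every relevant predictor. Their Lemma 2 gives $\hat k=O_p(s_n^2)$.

### 3.2 Main results

We begin with the upper bound.

**Theorem 1.** *Assume (C1)–(C4). For any thresholds $t_n\in(0,1)$, with probability tending to one,*
$$
\hat k\le12L_0(\mu M_o/t_n)^{1/2}+2.
$$
*In particular, if $t_n=\tau s_n^{-2}$, then $\hat k$, $\sharp(\hat J)$ and $\hat r$ are all $O_p(s_n)$.*

Sparsity enters the second-stage bounds of Huang and Tsay (2023, Theorem 3 and Corollary 4) through a factor $\kappa_n\le\sharp(\hat J)\hat r$, which equals $\sharp(\hat J)$ when $d_n=1$. Theorem 1 reduces this factor from $O_p(s_n^4)$ to $O_p(s_n^2)$. For a scalar response it reduces it from $O_p(s_n^2)$ to $O_p(s_n)$.

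A larger threshold would save still more. The next result shows that it would lose the screening property.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is a $\mu<\infty$ with the following property. Let $L_0\ge8\mu^2$, and let $s_n\le n$ increase to infinity. There is a sequence of scalar models that, for all large $n$, satisfy (C1)–(C4) with $L=2$, $M_o=1$ and $\xi_E=0$, and in which:*

*(i) at most $s_n^\varepsilon$ predictors are relevant;*

*(ii) RGA, with ties resolved by smallest index, fails to select one relevant predictor during its first $s_n^{1-\varepsilon}$ iterations.*

*Consequently, every stopping rule with the sure-screening property needs more than $s_n^{1-\varepsilon}$ iterations on these models. The criterion (2) loses that property whenever $t_ns_n^{2-2\varepsilon}\to\infty$.*

Thus the threshold exponent 2 and the iteration exponent 1 are both optimal under (C1)–(C4). The obstruction is algorithmic, since the noise is orthogonal to the design. On the same data, the orthogonal greedy algorithm screens within $O(s_n^\varepsilon\log s_n)$ iterations, by the usual argument for fully corrective methods (Shalev-Shwartz et al., 2010).

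The missed predictor is a suppressor variable: it cancels a weak common component of the other relevant predictors. Whenever RGA starts to fit those predictors, it next selects an irrelevant one, which takes over their share of the common component. The cancellation therefore survives in the residual.

The design in Theorem 2 is tailored to the path of the algorithm. Slow convergence itself needs no such tailoring.

**Theorem 3.** *There are absolute constants $\mu<\infty$ and $\alpha\in(0,1)$, an infinite correlation matrix $\mathbf A\succeq2\mu^{-1}\mathbf I$, and a finitely supported $\boldsymbol\beta^\circ$ with $\|\boldsymbol\beta^\circ\|_1=1$ and $\beta_1^\circ=0$, for which the following holds.*

*Let the rows of $\mathbf X$ be independent centered Gaussian vectors whose covariance is the leading $p_n\times p_n$ block of $\mathbf A$, where $p_n\ge n$. Let $\mathbf E\sim N(\mathbf 0,\mathbf I_n)$ be independent of $\mathbf X$. Let $\boldsymbol\beta^*=\boldsymbol\beta^\circ+\beta_1^*\mathbf 1_1$, where $\beta_1^*\to0$. Fix $L_0\ge8\mu^2$, and let $K_n\to\infty$ with $K_n=o((n/\log p_n)^{1/2})$. Then, with probability tending to one and however ties are resolved,*
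$$
c\,\frac{\min\{L_0^2,k^\alpha\}}{k}\le\|\hat{\boldsymbol\beta}^{(k)}-\boldsymbol\beta^*\|^2\le C\,\frac{L_0^2}{k}\qquad\text{for all }1\le k\le K_n. \tag{3}
$$

For large $k$ the two sides agree in their dependence on both $k$ and $L_0$. The coefficient $\beta_1^*$ may be zero. We include it so that, in the next result, $s_n$ is the smallest value that (C4) allows.

**Corollary 4.** *In Theorem 3, let $s_n$ increase to infinity with $s_n^2=o(K_n)$. Take $\beta_1^*=s_n^{-1/2}$ and $t_n=\tau s_n^{-2}$, where $\tau>0$ is small enough given $L_0$. Then (C1)–(C4) hold. With probability tending to one,*
$$
c's_n\le\sharp(\hat J)\le\hat k\le C's_n,
$$
*and the second-stage iterates converge to a vector $\check{\boldsymbol\beta}$ with $\|\check{\boldsymbol\beta}-\boldsymbol\beta^*\|^2\ge c's_n/n$. The positive constants $c'$ and $C'$ depend only on $L_0$ and $\tau$.*

So the factor $s_n$ supplied by Theorem 1 for a scalar response is attained, up to logarithms, in both communication and estimation error. By comparison, the Lasso has squared error $O_p(n^{-1}\log p_n)$ in this model, because the number of relevant predictors is bounded (Bickel et al., 2009).

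## 4 Conclusion

Under the assumptions made for TSRGA, the first stage stops after $O_p(s_n)$ iterations. This order is attained, and the threshold $s_n^{-2}$ has the best possible exponent. A polynomially faster first stage therefore requires a different update or a stronger condition on the design.

Some questions remain. Theorem 2 settles exponents only, since its $\mu$ grows as $\varepsilon$ decreases, and it uses noise orthogonal to the design. The constants in Theorem 3 are extremely poor, so it is an asymptotic statement. Neither construction bounds the largest eigenvalue of the full design, which (C1)–(C4) do not require. Finally, for matrix coefficients we have not shown that the second stage needs the factor $s_n^2$.

## Appendix A. Proofs

This appendix proves the results of Section 3. One deterministic proposition is deferred to Appendix B.

**Proof of Theorem 1.** Let $\sigma_*^2$ be the minimum of $(nd_n)^{-1}\|\mathbf Y-\sum_j\mathbf X_j\mathbf B_j\|_F^2$ subject to $\sum_j\|\mathbf B_j\|_*\le d_n^{1/2}L_0$. By (C2) and (C4), with probability tending to one,
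$$
\sigma_*^2\ge M_o^{-1}-\frac{4L_0\xi_E}{nd_n^{1/2}}\ge\frac1{2M_o}.
$$
Put $\Delta_k=\hat\sigma_k^2-\sigma_*^2\ge0$. By (C1), every feasible fit has squared Frobenius norm at most $nd_n\mu L_0^2$. Convexity and the greedy choice give $\Delta_{k+1}\le(1-\gamma)\Delta_k+4\mu L_0^2\gamma^2$ for all $\gamma\in[0,1]$. Taking $\gamma=2/(k+2)$ yields the classical bound
$$
\Delta_k\le16\mu L_0^2/(k+2),\qquad k\ge1. \tag{4}
$$
We now look at the second half of the run, as in Jaggi's (2013) bound on the duality gap. If $\hat k>2k$, each of the iterations $k+1,\dots,2k$ lowers the training error by more than $t_n\sigma_*^2$. Hence $kt_n/(2M_o)<\Delta_k\le16\mu L_0^2/k$. This is false for $k=\lceil L_0(32\mu M_o/t_n)^{1/2}\rceil$, which proves the bound. Each iteration adds one rank-one matrix, so $\sharp(\hat J)$ and $\hat r$ are at most $\hat k$. ∎

**Proof of Theorem 2.** Let $\rho>0$ be small, depending only on $\varepsilon$, and set $\mu=4/\rho$. Then $L_0\ge\rho^{-2}$. Constants in $O(\cdot)$ are absolute. Define
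$$
N=\lfloor(s_n/2)^{1/(1+\varepsilon)}\rfloor,\qquad S=N^{\varepsilon/2},\qquad m=1+\lceil S^2/\rho\rceil,\qquad \kappa=\frac1{S\sqrt{2N}}.
$$
For large $n$ we have $N\ge s_n^{1-\varepsilon}$, $S\ge3$, $m\le\min\{N,1/\kappa\}$, $m+1\le s_n^\varepsilon$ and $3N<n$. Also $\kappa^2\ge1/s_n$.

*Step 1: the design.* Take unit vectors $\mathbf a_1,\dots,\mathbf a_m$ with common inner product $-\theta$, where $1-(m-1)\theta=m\kappa^2$. They are linearly independent, and $0<\theta\le\rho/S^2$. Let $\mathcal K$ be the cone of their nonnegative combinations. Let $\psi$ be the linear functional with $\psi(\mathbf a_i)=1$ for $i\le m$. The vector $\mathbf z=(m\kappa)^{-1}\sum_{i\le m}\mathbf a_i$ has unit length, and for $\mathbf a,\mathbf a'\in\mathcal K$,
$$
\langle\mathbf a,\mathbf z\rangle=\kappa\psi(\mathbf a),\qquad\|\mathbf a\|\le\psi(\mathbf a),\qquad\langle\mathbf a,\mathbf a'\rangle\ge-\theta\psi(\mathbf a)\psi(\mathbf a'). \tag{5}
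$$
Let $\mathbf u_1,\mathbf u_2,\dots$ be orthonormal and orthogonal to $\mathcal K$. Indexing from zero, the columns of $n^{-1/2}\mathbf X$ are
$$
\mathbf x_0=-\mathbf z,\qquad \mathbf x_j=\mathbf a_j+\sqrt\rho\,\mathbf u_j\quad(j\ge1).
$$
The unit vectors $\mathbf a_j\in\mathcal K$ for $j>m$ are chosen below, and there are at most $N$ of them. Take $\mathbf E$ orthogonal to all columns with $\|\mathbf E\|^2=n$. Set $\beta_0^*=\kappa$, $\beta_j^*=1/m$ for $1\le j\le m$, and $\beta_j^*=0$ otherwise.

For an iterate $\hat{\boldsymbol\beta}$ with $\hat\beta_0=0$, write $\mathbf e=\boldsymbol\beta^*-\hat{\boldsymbol\beta}$ and $\mathbf v=\sum_{j\ge1}\hat\beta_j\mathbf a_j$. Since $\sum_{j\ge1}\beta_j^*\mathbf a_j=\kappa\mathbf z$, the noiseless residual is $-\mathbf v+\sqrt\rho\sum_{j\ge1}e_j\mathbf u_j$. Its inner products with the columns are
$$
g_0=\kappa\psi(\mathbf v),\qquad g_j=\rho e_j-\langle\mathbf a_j,\mathbf v\rangle\quad(j\ge1). \tag{6}
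$$
We also have the identity
$$
\sum_{j\ge1}e_j\psi(\mathbf a_j)+\psi(\mathbf v)=1. \tag{7}
$$

Start with columns $0,\dots,m$ and perform $N$ iterations as follows. Let $\lambda$ be the maximum of $\|\mathbf v\|$ and the values $|g_j|$ over existing columns.

- If an existing column attains $\lambda$, make the RGA step with the first such column. Call this an *old step*.
- Otherwise append a column with $\mathbf a_l=\mathbf v/\|\mathbf v\|$, so that $g_l=-\lambda$, and make the RGA step with it. Call this a *new step*.

A column that has not yet been appended has $e_l=0$, so $|g_l|\le\|\mathbf v\|$. It also has a larger index than all existing columns. Therefore RGA on the completed design follows exactly this path.

*Step 2: the invariants.* We show by induction that column 0 is never selected, that $\mathbf v\in\mathcal K$, that $\hat\beta_j\ge0$ for $1\le j\le m$, and that every existing $j\ge1$ satisfies
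$$
e_j>0,\qquad\psi(\mathbf a_j)\le\min\{S,(me_j)^{-\varepsilon/2}\}. \tag{8}
$$
While these hold, (5) and (7) give $\sum_{j\ge1}e_j\le1$, so $\|\hat{\boldsymbol\beta}\|_1\le2$. Also $\lambda\le1$, because the residual norm is at most its initial value $(\rho/m)^{1/2}$. For a step on a column $j\ge1$, exact line search therefore gives
$$
\delta:=L_0\gamma=\frac{\lambda-\langle\mathbf g,\hat{\boldsymbol\beta}\rangle/L_0}{\|\varsigma\mathbf x_j-\sum_i\hat\beta_i\mathbf x_i/L_0\|^2}=\lambda\,(1-\rho+O(\rho^2)),\qquad\gamma=O(\rho^2). \tag{9}
$$

Divide the run into cycles, each ending with a new step. Let $H$ be the value of $\rho\max_{j\ge1}e_j$ at the start of a cycle. We add to the induction hypothesis that, at that moment,
$$
\mathbf v=\omega\mathbf a_l\quad\text{for some }l\text{ with }e_l\ge H/3\text{ and }0\le\omega\le10\rho H. \tag{10}
$$
Everything holds initially, with $\omega=0$.

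*Step 3: old steps.* By (6), $\lambda\le\rho\max_{j\ge1}e_j+\|\mathbf v\|$. A step changes each $e_j$ by at most $2\lambda$. So during the first six steps of a cycle, as long as the preceding steps were old steps with positive sign, two facts hold. First, $\rho\max_{j\ge1}e_j=(1+O(\rho))H$. Second, $\mathbf v$ is a nonnegative combination of the $\mathbf a_j$ with total weight $O(H)$.

By (5) and (8), these facts give $\langle\mathbf a_j,\mathbf v\rangle\ge-O(\rho H)$ and $|g_0|=O(\kappa SH)=O(HN^{-1/2})$. On the other hand,
$$
\lambda\ge\max\{\|\mathbf v\|,\ \rho\max_{j\ge1}e_j-\|\mathbf v\|\}\ge(1/2-O(\rho))H. \tag{11}
$$
Hence column 0 is not selected.

In an old step on column $j$, we have $-g_j\le\|\mathbf v\|-\rho e_j<\lambda$. So $g_j=\lambda$ and the sign is positive. It follows that
$$
\rho e_j\ge\lambda-O(\rho H)\ge H/3,\qquad\|\mathbf v\|\le\lambda\le(1+O(\rho))H. \tag{12}
$$
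The step replaces $\mathbf v$ by $(1-\gamma)\mathbf v+\delta\mathbf a_j\in\mathcal K$. The error $e_j$ stays positive because $\delta=O(H)$, and the other errors stay positive because their estimates only shrink toward zero. Errors with index above $m$ decrease. Those with index in $1,\dots,m$ remain at most $1/m$. Thus (8) is preserved.

By (9) and (11), an old step increases $\|\mathbf v\|^2$ by at least $(1/4-O(\rho))H^2$. After five old steps, the second inequality in (12) is impossible. So a cycle contains at most five old steps.

*Step 4: the new step.* Just before the new step, (11) and (12) give $(1/2-O(\rho))H\le\|\mathbf v\|\le3H$. Apply (8) to the vector in (10), and to each column used in an old step at the time of its use. By (12),
$$
\psi(\mathbf v)\le10\rho H\,(mH/3)^{-\varepsilon/2}+O(H)\,\bigl(mH/(3\rho)\bigr)^{-\varepsilon/2}.
$$
For $\rho$ small enough in terms of $\varepsilon$, the appended vector therefore satisfies
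$$
\psi(\mathbf a_l)=O(\rho^{\varepsilon/2})(mH)^{-\varepsilon/2}\le(3mH)^{-\varepsilon/2}.
$$
After the step, $e_l=\delta\le3H$, which gives the second bound in the minimum in (8).

There are at most $2N$ columns with $j\ge1$. So (7), applied before the step, gives $1\le3NSH/\rho$. Hence $mH\ge S/(3N)\ge1/N$, and $\psi(\mathbf a_l)\le S$ as well.

Finally, (9) shows that the step replaces $\mathbf v$ by
$$
(1-\gamma)\mathbf v-\delta\mathbf a_l=(\rho+O(\rho^2))\mathbf v\in\mathcal K.
$$
Together with $e_l\ge(1/2-O(\rho))H$, this proves (10) for the next cycle. The induction is complete, and (ii) follows.

*Step 5: the assumptions.* For any coefficient vector $\mathbf b$, projection onto $\mathbf z$ and the $\mathbf u_j$ gives
$$
\Bigl\|\sum_jb_j\mathbf x_j\Bigr\|^2\ge\rho\sum_{j\ge1}b_j^2+\Bigl(b_0-\kappa\sum_{j\ge1}b_j\psi(\mathbf a_j)\Bigr)^2\ge\frac\rho3\|\mathbf b\|^2.
$$
The last step uses $\kappa^2\sum_j\psi(\mathbf a_j)^2\le2N\kappa^2S^2=1$. Thus (C1) and (C3) hold for every $K_n$. Since $\xi_E=0$, (C2) holds with $K_n=\lceil s_n^3\rceil$. There are $m+1$ nonzero coefficients, each at least $\kappa$, with sum at most 2. This gives (C4) and (i).

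If $t_ns_n^{2-2\varepsilon}\to\infty$, Theorem 1 gives $\hat k=o(s_n^{1-\varepsilon})$, so column 0 is missed. ∎

For Theorem 3 we need a statement that tolerates sampling error. Let $\mathbf A$ be a correlation matrix. For a finitely supported $\mathbf e$, write $\mathbf g=\mathbf A\mathbf e$, $\lambda=\|\mathbf g\|_\infty$ and $F(\mathbf e)=\frac12\|\mathbf e\|_{\mathbf A}^2$. Put $\mathbf d=\boldsymbol\beta^*/L_0$. A step is *admissible* if it has the form
$$
\mathbf e'=\mathbf e-\delta(\varsigma\mathbf 1_j-\mathbf d),\qquad\varsigma\in\{-1,1\},\quad\varsigma g_j\ge0.9\lambda,\quad0\le\delta\le1.5\lambda.
$$
If $\|\mathbf d\|_1\le\eta\le10^{-3}$, expanding the square gives
$$
F(\mathbf e')-F(\mathbf e)\le-(0.9-\eta)\lambda\delta+\tfrac12(1+\eta)^2\delta^2\le-\lambda\delta/10. \tag{13}
$$

**Proposition 5.** *There are absolute constants $0<\rho<\eta\le10^{-3}$ and $\alpha\in(0,1)$, an infinite correlation matrix $\mathbf A$, and a finitely supported $\boldsymbol\beta^\circ$ with $\|\boldsymbol\beta^\circ\|_1=1$ and $\beta_1^\circ=0$, with the following properties. First, $\rho\mathbf I\preceq\mathbf A\preceq2\mathbf I+\mathbf A'$ for a positive semidefinite $\mathbf A'$ of finite rank.*

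*Second, let $\boldsymbol\beta^*=\boldsymbol\beta^\circ+\beta_1^*\mathbf 1_1$ with $|\beta_1^*|\le c$, and let $L_0\ge2/\eta$. Suppose $\mathbf e$ is reached from $\boldsymbol\beta^*$ by $k$ admissible steps of sizes $\delta_1,\dots,\delta_k$. Then there is an integer $P\le C(k+1)$ such that:*

*(a) $e_j=0$ and $|g_j|\le\lambda/2$ for all $j>P$;*

*(b) $\|\mathbf e\|_1\ge cP^{\alpha/2}$ and $\|\mathbf e\|_1\ge c\sum_{l\le k}\delta_l$;*

*(c) $\|\mathbf e\|_{\mathbf A}^2\le\lambda\|\mathbf e\|_1/100$.*

**Proof of Theorem 3.** Take the objects of Proposition 5 and $\mu=2/\rho$. Let $\hat{\mathbf A}=n^{-1}\mathbf X^\top\mathbf X$. Let $\zeta$ be the largest absolute entry of $n^{-1}\mathbf X^\top\mathbf E$ and of $\hat{\mathbf A}$ minus its mean. Bernstein's inequality gives $\zeta=O_p((n^{-1}\log p_n)^{1/2})$. So we may work on events, of probability tending to one, on which $K_n\zeta=o(1)$.

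Write $\mathbf e^{(k)}=\boldsymbol\beta^*-\hat{\boldsymbol\beta}^{(k)}$, $\Pi_k=\prod_{l\le k}(1-\gamma_l)$ and $\tilde{\mathbf e}^{(k)}=\mathbf e^{(k)}/\Pi_k$. With $\delta_k=L_0\gamma_k/\Pi_k$, the update (1) becomes
$$
\tilde{\mathbf e}^{(k)}=\tilde{\mathbf e}^{(k-1)}-\delta_k(\varsigma\mathbf 1_j-\mathbf d),\qquad\Pi_k^{-1}=1+L_0^{-1}\sum_{l\le k}\delta_l.
$$
We prove by induction that $\gamma_k<1$ and that these steps are admissible.

Suppose this holds for the first $k\le K_n$ steps. Let $\mathbf e$, $\mathbf g$ and $\lambda$ refer to the unscaled error $\mathbf e^{(k)}$. Parts (a) and (c) are invariant under scaling, so they apply to it. Part (b) gives
$$
\|\mathbf e\|_1\ge\frac{\|\tilde{\mathbf e}^{(k)}\|_1}{1+C\|\tilde{\mathbf e}^{(k)}\|_1/L_0}\ge c\min\{L_0,P^{\alpha/2}\}. \tag{14}
$$
Since $\|\mathbf e\|^2\ge\|\mathbf e\|_1^2/P$ and $P\le C(k+1)$, this proves the lower bound in (3). It also gives
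$$
\lambda\ge\|\mathbf e\|_{\mathbf A}^2/\|\mathbf e\|_1\ge\rho\|\mathbf e\|_1/P\ge c/(k+1).
$$

We have $\|\mathbf e\|_1\le2L_0$. Thus the entries of $\hat{\mathbf g}=n^{-1}\mathbf X^\top(\mathbf Y-\mathbf X\hat{\boldsymbol\beta}^{(k)})$ differ from those of $\mathbf g$ by at most $3L_0\zeta=o(\lambda)$. Also $P\le p_n$ for large $n$. By (a), the next selection satisfies $\varsigma g_j=(1-o(1))\lambda$ and $j\le P$.

The unconstrained line search gives
$$
L_0\gamma_{k+1}=\frac{\varsigma g_j-\langle\mathbf g,\mathbf d\rangle+\|\mathbf e\|_{\mathbf A}^2/L_0+o(\lambda)}{\|\varsigma\mathbf 1_j-\hat{\boldsymbol\beta}^{(k)}/L_0\|_{\mathbf A}^2+o(1)}.
$$
By (c), the numerator lies in $[0.99\lambda,1.03\lambda]$. By (13), $\lambda\le\|\mathbf e\|_{\mathbf A}\le\|\boldsymbol\beta^*\|_{\mathbf A}\le\eta L_0$, so the denominator lies in $[0.99,1.01]$. Hence $0<\gamma_{k+1}\le2\eta$ and $\delta_{k+1}\le1.5\lambda/\Pi_k$. This completes the induction. The same estimates show that
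$$
\hat\sigma_k^2-\hat\sigma_{k+1}^2\ge\lambda^2/2\ge c/(k+1)^2. \tag{15}
$$

For the upper bound, note that $\sigma_*^2\le\|\mathbf E\|^2/n$. Together with (4), this gives
$$
\rho\|\mathbf e\|^2\le\|\mathbf e\|_{\mathbf A}^2\le\Delta_k+4L_0\zeta+4L_0^2\zeta\le CL_0^2/k. \tag{16}
$$
∎

**Proof of Corollary 4.** Conditions (C1)–(C4) follow from $K_n\zeta=o_p(1)$ and the definition of the model. By (15) and $\hat\sigma_k^2\le\hat\sigma_0^2\le C$, we have $\hat k\ge ct_n^{-1/2}$. Theorem 1 gives $\hat k\le C's_n$.

By (14) and (16), $\mathbf e^{(\hat k)}$ has at least $\|\mathbf e\|_1^2/\|\mathbf e\|^2\ge c\hat k/L_0^2$ nonzero entries. Hence $\sharp(\hat J)\ge c's_n$. For small $\tau$, (16) gives $\|\mathbf e^{(\hat k)}\|^2<1/s_n$, so $\hat J$ contains the support of $\boldsymbol\beta^*$. The proof of Theorem 3 also shows that $\hat J\subset\{1,\dots,\lceil C's_n\rceil\}$, after enlarging $C'$.

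The least squares estimator on $\hat J$ is within $\mu\,\sharp(\hat J)\zeta=o(1)$ of $\boldsymbol\beta^*$ in $\ell_1$, so it is feasible for the second stage. By the argument for (4) and strict convexity, it is the limit $\check{\boldsymbol\beta}$.

Now condition on $\mathbf X$. Fix a set $J\subset\{1,\dots,\lceil C's_n\rceil\}$ that contains the support and has at least $c's_n$ elements. The least squares error on $J$ has law $N(\mathbf 0,n^{-1}\hat{\mathbf A}_{JJ}^{-1})$. At least $m=\sharp(J)-\operatorname{rank}(\mathbf A')$ eigenvalues of $\hat{\mathbf A}_{JJ}$ are at most 3. So the squared error stochastically dominates $\chi_m^2/(3n)$.

We have $\mathbb P(\chi_m^2\le\vartheta m)\le(3\vartheta)^{m/2}$ for $0<\vartheta<1$. For a small constant $\vartheta$, the sum of these probabilities over the at most $2^{\lceil C's_n\rceil}$ sets $J$ tends to zero. ∎

## Appendix B. Further technical details

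Here we prove Proposition 5. The predictors form blocks of rapidly growing size, and the blocks are assigned cyclically to $R$ classes. A factor term forces the classes to carry nearly equal weighted error. The error can be removed only by reducing it in all classes together. A greedy step gains more by moving the error of one class into that class's next block. The next block has smaller loadings, so each such transfer increases the $\ell_1$ norm of the error.

**The construction.** Let $T=10^4$, and let $R$ be a large multiple of $T$. Put
$$
a=2^{1/T},\quad\eta=a^{-R},\quad b=\eta^{-2},\quad\rho=b^{-3R},\quad f_u=2a^u,\quad m_u=\max\{2,\lceil\rho f_u^2b^u\rceil\}.
$$
Until $R$ is fixed in Step 5, constants in $O(\cdot)$ do not depend on it.

Split the indices $2,3,\dots$ into consecutive blocks $I_1,I_2,\dots$ of sizes $m_1,m_2,\dots$. Let $\bar e_u$ be the mean of $\mathbf e$ on $I_u$, and define
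$$
v_u=\frac1{f_u}\sum_{j\in I_u}e_j,\qquad w=\frac1R\sum_uv_u,\qquad\nu_u=\sum_{u'\equiv u\ (\mathrm{mod}\ R)}v_{u'}-w,\qquad Q_u=\omega_u\sum_{j\in I_u}(e_j-\bar e_u)^2.
$$
The matrix $\mathbf A$ is given by
$$
\|\mathbf e\|_{\mathbf A}^2=e_1^2+\sum_uQ_u+\sum_ub^{-u}v_u^2+\sum_{u=1}^R\nu_u^2. \tag{17}
$$
The last two sums contribute at most $2f_u^{-2}\le1/2$ to a diagonal entry in $I_u$. So we can choose $\omega_u\in[1/2,2]$ to make every diagonal entry equal to one. Since $\rho m_u\bar e_u^2\le b^{-u}v_u^2\le m_u\bar e_u^2$, the two matrix inequalities hold with $\operatorname{rank}(\mathbf A')\le R$.

Put $h_u=b^{-u}v_u+\nu_u$. Differentiating (17) gives $g_j=\omega_u(e_j-\bar e_u)+h_u/f_u$ for $j\in I_u$. Therefore
$$
|h_u|\le\lambda f_u,\qquad Q_u\le2m_u\lambda^2,\qquad|e_1|\le\lambda. \tag{18}
$$

Let $\boldsymbol\beta^\circ$ be constant on each of $I_{R+1},\dots,I_{2R}$ and zero elsewhere, with $v_u=w_0$ on these blocks. Choose $w_0>0$ so that $\|\boldsymbol\beta^\circ\|_1=1$. These blocks have size two, so $\boldsymbol\beta^\circ$ has $2R$ nonzero entries. Put $\ell_0=w_0/(b^{R+1}f_{R+1})$ and require $|\beta_1^*|\le\ell_0$. At $\mathbf e=\boldsymbol\beta^*$ all $\nu_u$ vanish, and $\lambda=\ell_0$.

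**Phases.** Let $\ell_i=2^{-i}\ell_0$, and let $k_i$ be the first time at which $\lambda\le\ell_i$. Phase $i$ consists of the times $k_i\le k<k_{i+1}$. It may be empty or unfinished, and $\lambda>\ell_i/2$ throughout it. Let $w_i$ be the value of $w$ at time $k_i$.

Within phase $i$, write $\ell=\ell_i$ and $z_u=\ell f_ub^{u-R}$. Define $r=r_i$ and $M=M_i$ by
$$
\eta z_r\le w_i<\eta z_{r+1},\qquad M=w_if_r.
$$
Since $z_{u+1}=abz_u$,
$$
z_{r-1}\le\eta^2z_r\le\eta w_i,\qquad b^{-R}w_i\le z_{r-1},\qquad\ell^2f_r^2b^{r-R-1}\le\eta\ell M. \tag{19}
$$
Call block $u$ *dormant* if $z_u\ge10w_i$. All blocks above $r$ are dormant, and no block below $r$ is.

Our induction hypothesis is that $w_i>0$, that $r\ge2R+1$, and that $\mathbf e$ vanishes on dormant blocks at time $k_i$. It holds for $i=0$, because $\eta z_{2R+1}=w_0$. It implies that $\mathbf d$ vanishes on all blocks $u\ge r$. We shall show that
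$$
w_{i+1}=(1+O(\eta))w_i. \tag{20}
$$

*Step 1: relations between blocks.* Suppose $\mathbf e$ vanishes on the dormant blocks, and let $u>r-R$. Write $\sum'$ for a sum over $1\le u'<u$ with $u'\equiv u\pmod R$. Put $D_u=1+\sum'b^{u'}$, so that $b^{u-R}\le D_u\le2b^{u-R}$.

We have $w+\nu_u=v_u+\sum'v_{u'}$ and $v_{u'}=b^{u'}(h_{u'}-\nu_u)$. By (18), $|h_{u'}|\le\eta\lambda f_u$. Hence
$$
|v_u-w-D_u\nu_u|\le\eta\lambda f_uD_u. \tag{21}
$$
Inserting $|\nu_u|\le\lambda f_u+b^{-u}|v_u|$ gives
$$
|v_u-w|\le3(\lambda/\ell)z_u+3b^{-R}|w|. \tag{22}
$$

Define
$$
\hat w=\frac1T\sum_{u=r-T}^{r-1}v_u,\qquad\phi=\frac{v_r-\hat w}{D_r},\qquad\Lambda=\max\{\lambda,\ell\}.
$$
Call $\mathbf e$ *regular* if it vanishes on dormant blocks and $|\hat w-w_i|\le w_i/10$. At time $k_i$, (19) and (22) give $\hat w=(1+O(\eta))w_i$, so $\mathbf e$ is regular.

For any regular $\mathbf e$, averaging (22) and using (19) gives
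$$
|w-\hat w|=O(z_{r-1}\Lambda/\ell). \tag{23}
$$
By (22) again, $b^{-r}|v_r|=O(b^{-r}z_{r+1}\Lambda/\ell)=O(\eta\Lambda f_r)$. Thus (21) and (23) yield
$$
\nu_r=\phi+O(\eta\Lambda f_r),\qquad h_r=\phi+O(\eta\Lambda f_r). \tag{24}
$$
For $j$ in a dormant block $u$, (21) gives
$$
|g_j|=|\nu_u|/f_u\le\eta\lambda+\ell|w|/z_u\le0.11\ell+O(\eta\Lambda). \tag{25}
$$
When $\lambda>\ell/2$, this is at most $\lambda/2$. An admissible step then cannot use a dormant block.

*Step 2: the loss.* Suppose $\mathbf e$ is regular, $\lambda\le\ell$ and $|v_r|\le300w_i$. We claim that
$$
\|\mathbf e\|_{\mathbf A}^2=D_r\phi^2+O(\eta\ell M),\qquad Q_r=O(\eta\ell M). \tag{26}
$$
Since $r\ge2R+1$, we have $\sum_{u\le r}m_u\le2r+2\rho f_r^2b^r=O(f_r^2b^{r-R-1})$. By (18) and (19), the terms $e_1^2+\sum_uQ_u$ in (17) total $O(\eta\ell M)$.

Each class has exactly one block $u$ with $r-R<u\le r$. For these blocks, $|v_u|=O(w_i)$ by (22), (23) and the assumption on $v_r$. Summing over them,
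$$
\sum b^{-u}|v_u|=O(b^{R-1-r}w_i)=O(\eta\ell f_r).
$$
So their terms $b^{-u}v_u^2$ total $O(\eta\ell M)$, and $|\nu_u|\le2\ell f_r$.

The remaining terms of the class of $u$ are
$$
\nu_u^2+\sum{}'b^{u'}(\nu_u-h_{u'})^2=D_u\bigl(|\nu_u|+O(\eta\ell f_r)\bigr)^2.
$$
For $u<r$ these total $O(b^{r-R-1}\ell^2f_r^2)=O(\eta\ell M)$. For $u=r$, use (24), (19) and $D_r|\phi|=O(w_i)$ to obtain $D_r\phi^2+O(\eta\ell M)$. This proves (26).

At time $k_i$, (18) and (24) give $|\phi|\le(1+O(\eta))\ell f_r$. If block $r$ is dormant, then $|v_r-\hat w|\le1.1w_i$. Otherwise,
$$
|v_r-\hat w|=D_r|\phi|\le(2+O(\eta))z_r\le(20+O(\eta))w_i.
$$
In both cases $|v_r|\le22w_i$, and (26) gives $\|\mathbf e\|_{\mathbf A}^2\le21\ell M$ at time $k_i$.

*Step 3: total movement.* By (13), the bound $\|\mathbf e\|_{\mathbf A}^2\le21\ell M$ persists, and the steps of the phase satisfy
$$
\sum\lambda\delta\le105\ell M,\qquad\sum\delta\le210M. \tag{27}
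$$
A step changes $v_r$ by at most $\delta/f_r$. Since $f_{r-T}=f_r/2$, it changes $\hat w$ by at most $2(1+\eta)\delta/(Tf_r)$. So $|v_r|\le232w_i$ throughout the phase, and $\hat w$ moves by less than $w_i/20$. By (25) and induction on the steps, every iterate of the phase is regular. So is the iterate at time $k_{i+1}$.

*Step 4: movement outside block $r$.* Suppose the phase finishes, and consider
$$
\tilde F=F-\tfrac12Q_r-\tfrac12D_r\phi^2.
$$
By (26), $\tilde F=O(\eta\ell M)$ at both times $k_i$ and $k_{i+1}$.

A step with $j\notin I_r$ leaves $Q_r$ and $v_r$ unchanged. By convexity, it lowers $\frac12D_r\phi^2$ by at most $|\phi|$ times the absolute change in $\hat w$. By (18) and (24), this is at most $3\lambda\delta/T$. So by (13), the step lowers $\tilde F$ by at least $\lambda\delta/20$.

Now consider a step with $j\in I_r$. The nonnegative quadratic form $F-\frac12Q_r$ has gradient $h_r/f_r$ on $I_r$ and $\mathbf g$ elsewhere. Its value at $\varsigma\mathbf 1_j-\mathbf d$ is at most $2f_r^{-2}+\eta^2=O(\eta)$. Hence it changes by $-\varsigma\delta h_r/f_r+O(\eta\lambda\delta)$. By convexity, $\frac12D_r\phi^2$ changes by at least $-\varsigma\delta\phi/f_r-O(\eta\lambda\delta)$. The leading terms cancel by (24), so $\tilde F$ increases by at most $O(\eta\lambda\delta)$.

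Summing over the phase and using (27), we find that the steps outside $I_r$ have total size $O(\eta M)$. Steps inside $I_r$ affect $\hat w$ only through $\mathbf d$. Therefore $\hat w$ changes by $O(\eta w_i)$, and (23) gives (20).

In particular,
$$
1.5\,w_i/\ell_i\le w_{i+1}/\ell_{i+1}\le3\,w_i/\ell_i. \tag{28}
$$
So $r_{i+1}\ge r_i$, and every block that is dormant in phase $i+1$ was dormant in phase $i$. This completes the induction. Since every $w_i$ is positive, no iterate is zero, and every time belongs to a phase.

*Step 5: growth of the error in $\ell_1$.* By (28), $r_{i'}-r_i\ge(i'-i)\log(1.5)/\log(ab)-1$ for $i'\ge i$. With (20), this gives
$$
\log\frac{M_{i'}}{M_i}\ge(i'-i)\chi-1,\qquad\chi=\frac{\log a\,\log1.5}{\log(ab)}-O(\eta).
$$
Since $\log(ab)=O(\log(1/\eta))$, we have $\chi>0$ for large $R$. Fix such an $R$, so that all parameters become absolute constants. Then $M_i\ge c\exp(\chi i)$ and $\sum_{i'\le i}M_{i'}\le CM_i$.

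Let time $k$ lie in phase $i$, and set $P=1+\sum_{u\le r}m_u$. Part (a) follows from regularity and (25). Regularity also gives
$$
\|\mathbf e\|_1\ge\sum_{u=r-T}^{r-1}f_u|v_u|\ge\tfrac12Tf_r\hat w\ge4500M_i.
$$
As $\|\mathbf e\|_{\mathbf A}^2\le21\ell_iM_i\le42\lambda M_i$, part (c) follows.

By (27), $\sum_{l\le k}\delta_l\le CM_i$. By (28), $\log P\le C(i+1)$, so $M_i\ge cP^{\alpha/2}$ for some absolute $\alpha\in(0,1)$. These two facts prove (b).

Finally, $\mathbf e$ has at most $k+2R+1$ nonzero entries. Therefore
$$
M_i^2\le\|\mathbf e\|_1^2\le(k+2R+1)\rho^{-1}\|\mathbf e\|_{\mathbf A}^2\le C(k+1)\ell_iM_i.
$$
By (19), $P\le Cf_r^2b^r\le CM_i/\ell_i\le C(k+1)$. ∎
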